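# Exact Lanczos Operators: Bond Dimension, Timing Channels, & Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resources needed to run $n$ steps of the operator Lanczos algorithm without error. In a finite-range chain, the Lanczos operators are matrix product operators (MPOs) of bond dimension at most $\exp O(\sqrt{n\log n})$. We prove that two generic families attain this bound, logarithm included. It holds almost surely for the mixed-field Ising chain with independent, continuously distributed couplings and seed $Z_0$. It also holds for almost every translation-invariant nearest-neighbor chain and on-site seed, once the local dimension exceeds a constant. The logarithm arises because an interaction across a cut can carry about $\log n$ bits in its timing. The same mechanism fixes the worst-case cost of computing $n$ Lanczos coefficients exactly in $D$ dimensions. Time $\exp O((n\log n)^{D/(D+1)})$ suffices for rational finite-range Hamiltonians. Under the exponential time hypothesis this is optimal, up to the constant, for site-dependent couplings and large enough local dimension. Finally, we show that the polynomial growth observed by Parker, Cao and Zaletel cannot persist: the bond dimension in the model they simulated is at least $n^{\Omega(\log n)}$.

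## I. Introduction

The recursion method reduces operator dynamics to a sequence of numbers, the Lanczos coefficients $b_n$ [2,3]. They are obtained by orthonormalizing the nested commutators of a Hamiltonian with a seed operator. These commutators typically contain exponentially many Pauli strings, so calculations stop after a few dozen steps.

Parker, Cao and Zaletel [1] found a surprising exception. They stored the Lanczos operators of a chaotic Ising chain as MPOs and compressed them at a gap in the almost-Schmidt spectrum, where truncation is essentially lossless. The bond dimension grew roughly as $n^2$. They noted that this scaling, if it continued, would make the recursion method polynomial, and they asked what causes it.

In this work we find the growth law. Let $\chi_n$ be the largest exact bond dimension among the first $n$ Lanczos operators. Then

$$\log\chi_n=\Theta\big(\sqrt{n\log n}\big) \tag{1}$$

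almost surely for the Ising chain with seed $Z_0$ and independent continuous disorder in all couplings, however weak. Equation (1) also holds for almost every translation-invariant nearest-neighbor chain and on-site seed, provided the local dimension is large enough. The upper bound holds for every finite-range chain. Exact compression therefore always beats exponential growth, but in these families it does not reach polynomial growth.

For the uniform Ising chain with nonzero bond and transverse couplings, we prove $\log\chi_n=\Omega(\sqrt n)$ for the seed $Z_0$. The same bound holds for the total magnetization, outside a countable set of longitudinal fields. For the precise Hamiltonian and seed of Ref. [1] we prove $\log\chi_n=\Omega(\log^2n)$.

We then allow arbitrary algorithms and any lattice dimension $D$. For rational finite-range Hamiltonians, the worst-case time $T_n$ needed to compute $b_1^2,\dots,b_n^2$ exactly satisfies

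$$\log T_n=\Theta\big((n\log n)^{D/(D+1)}\big). \tag{2}$$

The lower bound in (2) assumes the exponential time hypothesis (ETH). It uses site-dependent couplings and a large constant local dimension.

Our upper bounds build on known ideas. Arad, Kitaev, Landau and Vazirani [4] bounded the Schmidt rank of $H^n$ by $\exp O(\sqrt n\log n)$, using a bond that few terms cross. Refs. [5,6] developed this into MPO approximations of thermal states and time evolution. In particular, Mackay, Kim, Van Vu and Kuwahara [6] showed that the bond can be selected with only quasi-polynomial overhead, as we also do. Shifted sparse grids go back to Baker [7]. Zbarsky [8] used them to count self-avoiding walks in subexponential time, and subexponential algorithms are also known for classical Ising series [9].

The main contribution here is the lower bounds. The closest earlier result, in Ref. [6], concerns approximations of $e^{-iHt}$. It uses specially constructed, exponentially decaying interactions and is tight up to logarithms in the exponent. To our knowledge, it was not known whether the logarithm in the sparse-bond argument is needed, or whether Lanczos operators of the chaotic Ising chain have superpolynomial bond dimension. All of our lower bounds concern exact representations and exact outputs.

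Section II explains the origin of the logarithm, and Section III sets notation. Section IV proves the upper bounds. Section V constructs a timing channel and derives matching lower bounds from it. Section VI treats the Ising chain, and we conclude in Section VII. The Appendices contain the free-fermion calculations and the reduction from satisfiability.

## II. The Idea of Timing

This section is heuristic, and no proof depends on it.

Expand an $n$-fold commutator into words of $n$ local terms. Among the $\ell$ bonds nearest a cut, each word crosses some bond at most $k=n/\ell$ times. Once the times of those crossings are fixed, the two sides of that bond evolve independently. Each side depends on the $k$ times through a polynomial of degree $n$, so it has about $n^k$ possible responses. Moving from the sparse bond back to the cut costs a further factor $e^{O(\ell)}$. Hence

$$\log\chi_n\lesssim \frac n\ell\log n+\ell,$$

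which is smallest at $\ell\sim\sqrt{n\log n}$.

The factor $n^k$ may look like a defect of the argument. A one-head Turing machine carries only $O(1)$ bits across a bond on each visit. This is why it needs about $N^2$ steps to compare two strings of $N$ bits [10].

A Hamiltonian, however, acts on both sides at once. Suppose that between two synchronizing events the left side takes $a$ steps and the right side takes $c$ steps. These steps can be interleaved in $\binom{a+c}{a}$ ways, and the matrix of these numbers is invertible. So one round trip can convey an integer of size $n^{\Omega(1)}$. This is a linear-algebraic relative of the timing channels of information theory [11]. What remains is to show that a chain can store each such integer in only $O(\log n)$ sites.

## III. Review of Lanczos MPOs

Let $H$ be a finite-range Hamiltonian on $\mathbb Z^D$ with on-site dimension $d$. Write $L=[H,\cdot\,]$ and $\langle A,B\rangle=\mathrm{Tr}[A^\dagger B]/\mathrm{Tr}[1]$. A nonzero Hermitian seed $O$ is **local** if it has bounded support. When $H$ is translation invariant we also allow **extensive** seeds. These are sums of all translates of a traceless local operator, and their inner product is taken per site.

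The Lanczos operators are defined by

$$O_{-1}=0,\qquad O_0=O/\|O\|,\qquad b_nO_n=LO_{n-1}-b_{n-1}O_{n-2},$$

where $b_n\ge0$ normalizes $O_n$. If some $b_n$ vanishes, all terms from that point on are set to zero.

The operators $O_0,\dots,O_n$ span the Krylov space $\mathcal K_n=\mathrm{span}\{O,LO,\dots,L^nO\}$. Let $\mu_j=\langle O,L^jO\rangle$. The lists $(b_j^2)_{j\le n}$ and $(\mu_{2j}/\mu_0)_{j\le n}$ determine each other in polynomial time, through Hankel determinants and powers of a tridiagonal matrix [2].

**Definition 1.** Let $D=1$, and expand an operator $A$ in strings over an on-site orthogonal basis containing the identity. Given a cut, arrange the coefficients of the strings that are nontrivial on both sides into a matrix, indexed by their left and right parts. The **bond dimension** $\chi[A]$ is the largest rank of this matrix over all cuts. We set

$$\chi_n=\max_{j\le n}\chi[O_j].$$

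This rank is the number of nonzero almost-Schmidt values in Ref. [1]. We will use three elementary facts.

**(F1)** Bond dimension is subadditive. Every element of $\mathcal K_n$ therefore has bond dimension at most $(n+1)\chi_n$. Conversely, $\chi_n\le(n+1)\max_{j\le n}\chi[L^jO]$.

**(F2)** Let $\varphi_a$ and $\psi_c$ be linear functionals on the two sides of a cut, vanishing on strings that leave some finite window. Then the matrix $(\varphi_a\otimes\psi_c)(A)$ has rank at most $\chi[A]+2$.

**(F3)** Suppose that at one value of the couplings, possibly complex, some element of $\mathcal K_n$ has bond dimension $\rho$. Then some $L^jO$ with $j\le n$ has a nonzero minor of size at least $\rho/(n+1)$. This minor is a polynomial in finitely many couplings. It is almost surely nonzero when the couplings are independent real variables without atoms, and then $\chi_n\ge\rho/(n+1)^2$.

The special point in (F3) may depend on $n$, since a countable union of null sets is null.

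## IV. Sparse Cuts and Upper Bounds

Only $n^{O(1)}$ sites can influence $L^nO$ for a local seed. After grouping sites, we may write $L=\sum_\xi L_\xi$ on this region, with $n^{O(1)}$ terms. Each $L_\xi$ is a tensor product of on-site maps and acts trivially outside a cube $x_\xi+\{0,1\}^D$. The seed is a sum of $O(1)$ product operators.

Fix $\ell=2^p\le n^{O(1)}$ and put $k=\lfloor Dn/\ell\rfloor$. Let $\mathcal R$ be the ring of polynomials in $y_1,\dots,y_p,s_0,\dots,s_k$, modulo all monomials in which some exponent exceeds $Dn$. Its dimension is $(Dn+1)^{p+k+1}$.

**Proposition 2.** *For a product operator $v$, the operator $L^nv$ is a sum of $n^{O(k+1)}$ terms of the form $\Phi(\bigotimes_Qv_Q)$. In each term, $Q$ runs over the cubes of a shifted grid of side $\ell$, $v_Q$ is an operator on $Q$ with entries in $\mathcal R$, and $\Phi:\mathcal R\to\mathbb C$ is linear.*

*Proof.* For a set $I$ of residues modulo $\ell$, let the *load* of $\xi$ on $I$ be the number of coordinates of $x_\xi$ that lie in $I$. Loads add along a word, so a word of length $n$ has total load $Dn$.

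Starting from all residues, repeatedly keep the half with smaller load, choosing the lower half in a tie. After $p$ steps this assigns each word a single residue $r$, of load at most $k$. Let $I_1\supset\dots\supset I_p=\{r\}$ be the dyadic intervals leading to $r$. Whether a word is assigned to $r$ depends only on its loads $A=(A_1,\dots,A_p)$ on these intervals. Call the set of accepted load vectors $\mathcal C_r$.

For fixed $r$, multiply each $L_\xi$ by the monomial in $y$ that records its loads, and call the result $\tilde L_\xi$. Say that $\xi$ *crosses* if it has positive load on $\{r\}$. Let $B$ be the sum of the $\tilde L_\xi$ that do not cross. A word assigned to $r$ has at most $k$ crossing letters. Sorting words by those letters gives

$$L^nv=\sum_r\sum_{j\le k}\ \sum_{\xi_1,\dots,\xi_j\text{ crossing}}\Phi_{r,j}\Big(e^{s_jB}\tilde L_{\xi_j}\cdots e^{s_1B}\tilde L_{\xi_1}e^{s_0B}v\Big), \tag{3}$$

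where, with brackets denoting coefficient extraction,

$$\Phi_{r,j}=\sum_{A\in\mathcal C_r}\ \sum_{m_0+\dots+m_j=n-j}m_0!\cdots m_j!\,[y^As^m].$$

Cut the lattice between coordinates $r$ and $r+1$ modulo $\ell$, in every direction. Each term of $B$ lies inside one cube, so $e^{sB}$ is a tensor product over cubes. So are $v$ and each $\tilde L_\xi$. ∎

> **Algorithm 1: the amplitude $\langle u,L^nv\rangle$ for product operators $u,v$**
>
> 1. Choose a power of two $\ell=\Theta((n\log n)^{1/(D+1)})$.
> 2. For each term of (3), compute every $v_Q$ by dense matrix arithmetic over $\mathcal R$.
> 3. Add up the numbers $\Phi_{r,j}\big(\prod_Q\langle u_Q,v_Q\rangle\big)$.

**Theorem 3.** *Let $H$ have finite range, and let the seed be local or extensive.*

*(a) If $D=1$, then $\chi_n\le\exp O(\sqrt{n\log n})$.*

*(b) If the entries of the local terms and of the seed are Gaussian rationals with $n^{O(1)}$ bits, then $b_1^2,\dots,b_n^2$ can be computed exactly in time $\exp O((n\log n)^{D/(D+1)})$.*

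*The constants depend only on $D$, $d$ and the ranges of $H$ and the seed.*

*Proof.* Take $\ell$ as in Algorithm 1. The number of terms, the dimension of $\mathcal R$, and the dimension of the operator space of a cube are all

$$\exp O(k\log n+\log^2n+\ell^D)=\exp O\big((n\log n)^{D/(D+1)}\big).$$

For (a), a cut splits at most one cube. Thus $\bigotimes_Qv_Q$ is a sum of $e^{O(\ell)}$ left–right products over $\mathcal R$. The bilinear form $(f,f')\mapsto\Phi(ff')$ has rank at most $\dim\mathcal R$. This bounds $\chi[L^nO]$ for a local seed. For an extensive seed, only $O(n)$ translates straddle the cut. Now apply (F1).

For (b), each moment up to order $2n$ is a sum of $n^{O(1)}$ amplitudes. Algorithm 1 uses a number of arithmetic operations polynomial in the three quantities above. Every number in it has absolute value at most $\exp(n^{O(1)})$. A polynomial power of $(2Dn)!$ times the input denominators is a common denominator. All bit lengths are therefore polynomial. ∎

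## V. Timing Channels and Lower Bounds

### A. Races

We encode computations in local generators, in the manner of Feynman [12]. In a **machine**, each cell holds a tape symbol and at most one head, from fixed finite sets of symbols and head states. A rule rewrites one cell or two adjacent cells, requires a head to be present, and has a numerical weight.

Let $G$ be the sum of $\text{weight}\cdot|\text{out}\rangle\langle\text{in}|$ over all rules and positions. Then $\langle C'|G^j|C\rangle$ is the total weight of the $j$-step runs from configuration $C$ to configuration $C'$. Weights equal one unless stated otherwise. A Turing machine is an example with one head. We also allow a head to **fork** into two adjacent heads, and two adjacent waiting heads to **join**.

A **timer** is a block of $r$ cells holding an integer $0\le a<R=2^r$ in binary. A head runs it down by sweeping across the block and back, decrementing once per sweep, until it finds zero. It then flags the timer as spent. This takes $T(a)=O(rR)$ steps, and $T$ is strictly increasing.

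In a **race**, a head forks next to a timer holding $a$. One head runs that timer down. The other walks to a second timer holding $c$, runs it down, and returns, using $\Delta$ steps for travel. The two heads work on disjoint sets of cells and join when both have finished.

**Lemma 4.** *The number of runs of a race is*

$$\mathsf B_{ac}=\binom{T(a)+T(c)+\Delta}{T(a)},$$

*and the $R\times R$ matrix $\mathsf B$ has positive determinant.*

*Proof.* The runs are the interleavings of two deterministic sequences of steps, which gives the formula. Moreover,

$$T(a)!\,(T(c)+\Delta)!\;\mathsf B_{ac}=\int_0^\infty s^{T(a)}s^{T(c)}\,s^\Delta e^{-s}\,ds .$$

The right side is the Gram matrix of distinct monomials, so it is positive definite. ∎

### B. Generic translation-invariant chains

**Theorem 5.** *There is a constant $d_0$ with the following property. Let $D=1$ and $d\ge d_0$. For Lebesgue-almost every translation-invariant nearest-neighbor Hamiltonian and traceless Hermitian on-site operator $o$, both seeds $o_0$ and $\sum_xo_x$ satisfy*

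$$\log\chi_n=\Theta(\sqrt{n\log n}).$$

*Proof.* The upper bound is Theorem 3. The real coordinates of Hermitian matrices complexify to all matrices. By (F3), it suffices to treat one non-Hermitian generator $G$ and one traceless operator $o$.

Take $k=R=2^r$. Let $C(\mathbf a,\mathbf c)$ be the head-free configuration

$$\text{wall}\quad a_k\ \cdots\ a_1\quad\text{mark}\ \big|\ c_1\ \cdots\ c_k\quad\text{wall},$$

with the mark at site $0$. Each $a_i$ and $c_i$ is a timer. Separator cells delimit the timers and identify the outermost ones. No rule has a wall as its input or output. The operator $o$ turns a mark into a head and annihilates all other states.

In round $i$, the head walks to the innermost unspent timer on the left and races it against the innermost unspent timer on the right. After round $k$ it halts. These rules do not depend on $r$, so they define one translation-invariant nearest-neighbor $G$ with a fixed alphabet. Larger $d$ is reached by adding unused symbols.

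The walks cross only spent timers. Hence the travel times $\Delta_i=O(kr)$ and the final configuration $C_*$ are independent of $\mathbf a$ and $\mathbf c$. Every run has length at most some $n=O(k^2r)$.

Apply $\langle C_*|\cdot|C(\mathbf a,\mathbf c)\rangle$ inside the window and the normalized trace outside. This is a product functional across the cut. The walls decouple the interior from the exterior, and translates of $o$ outside the window contribute zero because $C_*\ne C(\mathbf a,\mathbf c)$. Inside the window, $G$ annihilates the head-free configuration. For either seed, the value of the functional on $\sum_{j\le n}\mathrm{ad}_G^jO$ is therefore

$$\sum_{j\le n}\langle C_*|G^jo_0|C(\mathbf a,\mathbf c)\rangle=\prod_{i=1}^k\mathsf B^{(i)}_{a_ic_i}. \tag{4}$$

By Lemma 4 this matrix has rank $R^k$, and $\log R^k=\Omega(\sqrt{n\log n})$. Apply (F2) and (F3). Intermediate values of $n$ follow because $\chi_n$ is nondecreasing. ∎

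Equation (4) also consists of matrix elements of $\sum_{j\le n}G^j$. The same lower bound therefore holds for the largest Schmidt rank among $H,\dots,H^n$ on the window, which is the quantity estimated in Ref. [4].

### C. The cost of the Lanczos coefficients

A large bond dimension obstructs exact MPO methods, but other algorithms might avoid it. In the worst case they cannot. Recall that ETH asserts that 3-SAT on $N$ variables requires time $2^{cN}$ for some $c>0$.

**Theorem 6.** *Assume ETH. For every $D\ge1$ there is a local dimension $d$ for which no deterministic algorithm computes $b_1^2,\dots,b_n^2$ exactly in time $\exp o((n\log n)^{D/(D+1)})$. This holds for single-site seeds and site-dependent nearest-neighbor Hamiltonians on at most $n$ sites, whose entries are Gaussian integers with $O(\log n)$ bits.*

The proof is in Appendix C. To check a formula of size $N$ laid out in a cube, a machine must move $O(N)$ bits over a distance $O(N^{1/D})$. Races move $\Theta(\log N)$ bits per trip, so $n=O(N^{1+1/D}/\log N)$ steps suffice. Theorems 3(b) and 6 together give Eq. (2).

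## VI. The Ising Chain

We now turn to the spin-$\frac12$ chain with real couplings

$$H=\sum_x\big(J_xZ_xZ_{x+1}+h_xZ_x+g_xX_x\big). \tag{5}$$

It has no room for a machine, so we need another way to bound ranks from below.

### A. Reflection positivity and control

Suppose the couplings are symmetric under reflection in site $0$, with $J_0,g_0\ne0$. Fix $m\ge1$ and $N>3m$. Let $K$ be the part of $H$ supported on sites $1,\dots,N$. Define

$$W_m=\mathrm{span}\{\text{words of length at most }m\text{ in }K\text{ and }Z_1\}.$$

The words are real matrices, so their real and complex spans have the same dimension.

The central spin acts as a control that switches each half-chain between $K_\pm=K\pm J_0Z_1$. The space $W_m$ records what such a control can reach at order $m$. Reflection positivity [13] prevents the responses of the two halves from cancelling.

**Proposition 7.** *Under these assumptions, the seed $Z_0$ satisfies*

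$$(3m+1)\,\chi_{3m}+2\ \ge\ \frac{\dim W_m}{m+1}.$$

*Proof.* We work on $[-N,N]$, which leaves $L^jZ_0$ unchanged for $j\le3m$. Conjugating by $Z_0$ if necessary, take $g_0>0$. Write $H=H'+g_0X_0$. Since $Z_0$ commutes with $H'$ and anticommutes with $X_0$,

$$e^{tL}Z_0=e^{t(H'+g_0X_0)}\,e^{t(-H'+g_0X_0)}Z_0 .$$

The flip term has a positive sign in both exponentials.

Take $t>0$. Contract site $0$ with $\langle\uparrow|+\langle\downarrow|$ on the left and $|\uparrow\rangle$ on the right, and expand both exponentials in Dyson series in $g_0$. Each history of the central spin applies the same real matrix $U$ to the two half-chains. The result is

$$M(t)=\int U\otimes U\;d\nu_t,\qquad \nu_t\ge0. \tag{6}$$

Consider the histories with $m$ flips in the first exponential and none in the second. They are labelled by $s=(s_0,\dots,s_m)$ on the simplex $\sum_is_i=t$. Their density is $g_0^me^{O(t)}$, and

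$$U=V(s)\,e^{-tK_+},\qquad V(s)=e^{s_mK_\pm}\cdots e^{s_1K_-}e^{s_0K_+}.$$

Set $W_{-1}=0$. Choose $j\le m$ such that the real orthogonal complement $E$ of $W_{j-1}$ in $W_j$ has dimension at least $\dim W_m/(m+1)$. For $\phi\in E$,

$$\langle\phi,V(s)\rangle=f_\phi(s)+O(t^{j+1}\|\phi\|),$$

where $f_\phi$ is homogeneous of degree $j$. Every word of length $j$ in $K_\pm$ is a positive multiple of a Taylor coefficient of $V$. Hence $f_\phi\ne0$ whenever $\phi\ne0$. A nonzero homogeneous polynomial cannot vanish on the whole simplex.

Define the real functional $\phi_t(U)=\langle\phi,Ue^{tK_+}\rangle$. In (6) every history contributes a square, so we may discard all but the chosen ones. By compactness of the unit sphere of $E$, there is $c>0$ such that, for small $t$,

$$(\phi_t\otimes\phi_t)(M(t))\ge c\,t^{m+2j}\|\phi\|^2\ge c\,t^{3m}\|\phi\|^2 .$$

Replacing $e^{tL}Z_0$ by its Taylor polynomial of degree $3m$ changes the left side by $O(t^{3m+1}\|\phi\|^2)$. For small $t$, this element of $\mathcal K_{3m}$ therefore defines a positive definite form on $E$. Facts (F1) and (F2) finish the proof. ∎

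### B. Uniform couplings

Introduce the Majorana operators

$$\gamma_{2x-2}=X_1\cdots X_{x-1}Z_x,\qquad\gamma_{2x-1}=X_1\cdots X_{x-1}Y_x .$$

Let $\mathcal A_j$ be the algebra generated by $\gamma_0,\dots,\gamma_j$, with $\mathcal A_{-1}=\mathbb C$. Then $\mathcal A_j=\mathcal A_{j-1}\oplus\mathcal A_{j-1}\gamma_j$. With $\gamma_{-1}=0$, direct calculation gives

$$[K,\gamma_j]=c_j\gamma_{j+1}+c_j'\gamma_{j-1}+2\!\!\sum_{x\le(j+1)/2}\!\!h_xZ_x\,\gamma_j \tag{7}$$

for $j<2N-1$. Here $c_{2x-2}=-2ig_x$ and $c_{2x-1}=-2iJ_x$, and the $c_j'$ do not depend on the fields $h_x$. The last two terms of (7) lie in $\mathcal A_j$.

**Theorem 8.** *For uniform couplings with $J,g\ne0$ and any real $h$, the seed $Z_0$ satisfies*

$$\chi_n\ge2^{\sqrt{2n/3}-O(\log n)}.$$

*In particular, $\log\chi_n=n^{1/2+o(1)}$.*

*Proof.* Let $A_j=\mathrm{ad}_K^jZ_1\in W_{j+1}$. Since $\mathrm{ad}_K$ is a derivation, (7) shows that it maps $\mathcal A_{j-1}$ into $\mathcal A_j$. By induction, $A_j$ is a nonzero multiple of $\gamma_j$ plus an element of $\mathcal A_{j-1}$. Thus $\mathcal A_j=\mathcal A_{j-1}\oplus\mathcal A_{j-1}A_j$.

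It follows that the $2^r$ products $A_0^{\epsilon_0}\cdots A_{r-1}^{\epsilon_{r-1}}$, with $\epsilon_i\in\{0,1\}$, are linearly independent. They lie in $W_{r(r+1)/2}$. Apply Proposition 7 and Theorem 3. ∎

### C. Random couplings

In the last proof, each excursion into the half-chain supplies one bit. To gain the logarithm we need timers. Small free-fermion blocks provide them.

**Lemma 9.** *For odd $r$, there is an open chain (5) on $r$ sites, with $h_x=0$ and all $J_x,g_x$ nonzero, in which the Krylov space of the central $Z$ has dimension at least $2^r$.*

The proof is in Appendix A.

**Theorem 10.** *Let all the couplings $J_x,h_x,g_x$ be independent real random variables without atoms. Almost surely, the seed $Z_0$ satisfies*

$$\log\chi_n=\Theta(\sqrt{n\log n}).$$

*Proof.* By Theorem 3, Proposition 7 and (F3), it suffices to find half-chain couplings for which $W_m$ is large. We then reflect them and set $J_0=g_0=1$. Take $r$ odd, $k=R=2^r$ and $\ell=kr$.

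*Step 1: timers.* Divide sites $1,\dots,\ell$ into $k$ copies of the block of Lemma 9, with centers $x_1,\dots,x_k$. Let $K_0$ be the resulting half-chain Hamiltonian, with all $h_x=0$. If the bonds leaving the blocks vanish, the $R^k$ operators

$$\prod_{i=1}^k\mathrm{ad}_{K_0}^{\,j_i}(Z_{x_i}),\qquad0\le j_i<R, \tag{8}$$

are tensor products of independent families, so they are independent. They remain independent when those bonds are given small nonzero values, which we now fix.

*Step 2: reaching each timer cheaply.* Let $K=K_0+\sum_{x\le\ell}h_xZ_x$ with $h_x=\eta^{\ell+1-x}$. As $\eta\to0$, we have $K\to K_0$, and $h_x=o(h_y)$ whenever $x<y\le\ell$. Define

$$\Gamma_{-1}=0,\qquad\Gamma_0=Z_1,\qquad c_j\Gamma_{j+1}=[K,\Gamma_j]-c_j'\Gamma_{j-1}.$$

Then $\Gamma_j\in W_{j+1}\cap\mathcal A_j$. It is polynomial in the fields, and it equals $\gamma_j$ when they vanish.

Fix $y<\ell$. For $x\ge y$, the operator $Z_x$ commutes with $\mathcal A_{2y-2}$. So for $j\le2y-1$, the operator $\Gamma_j$ involves only $h_1,\dots,h_{y-1}$, and $\Gamma_j=\gamma_j+o(h_y)$. One more step, using (7), gives

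$$\Gamma_{2y}=X_1\cdots X_y\Big(Z_{y+1}+\frac{h_y}{J_y}\Big)+o(h_y).$$

Squaring,

$$Z_{y+1}=\lim_{\eta\to0}\frac{J_y}{2h_y}\big(\Gamma_{2y}^2-1\big).$$

Thus every $Z_x$ with $x\le\ell$ is a limit of elements of $W_{4\ell}$.

*Step 3: counting.* Each operator in (8) is now a limit of elements of $W_m$, where $m=k(4\ell+R)=k^2(4r+1)$. Linear independence is an open condition, so $\dim W_m\ge R^k$ for small $\eta$. Since $\log R^k=\Omega(\sqrt{m\log m})$, the bound follows at $n=3m$. Monotonicity of $\chi_n$ extends it to all large $n$. ∎

### D. The total magnetization

Reference [1] used the extensive seed $\sum_xZ_x$, to which Proposition 7 does not apply. For this seed we work from the free point $h=0$.

**Theorem 11.** *Consider uniform couplings with $J,g\ne0$ and the seed $\sum_xZ_x$.*

*(a) For all but countably many real $h$, $\log\chi_n=\Omega(\sqrt n)$.*

*(b) Suppose $J,g,h$ are rational. Suppose an odd prime $p$ divides the numerator of $h$, but divides none of the three denominators and neither numerator of $J$ or $g$. Then $\log\chi_n=\Omega(\log^2n)$.*

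The proof is in Appendix B. The chain simulated in Ref. [1] has $J=g=\frac12$ and $h=-1.05=-\frac{21}{20}$. Part (b) applies with $p=7$, and it still applies if the prefactor $\frac12$ in their Hamiltonian multiplies the fields as well. The exact bond dimension in that calculation must eventually exceed every polynomial.

## VII. Conclusions

Lanczos operators in one dimension compress because every history crosses some nearby bond only rarely. The compression is limited because the times of those crossings carry information. For the two generic families studied here, these effects balance at $\exp\Theta(\sqrt{n\log n})$. Under ETH, the same balance sets the worst-case cost of exact Lanczos coefficients in every dimension. A stretched exponential can resemble a low power over a few dozen steps, so our results are compatible with the data of Ref. [1].

Two gaps remain for the uniform Ising chain. For the seed $Z_0$, we have located $\log\chi_n$ only between $\sqrt n$ and $\sqrt{n\log n}$. For the total magnetization at the couplings of Ref. [1], our lower bound is only $\log^2n$, although we expect the exponent $\frac12$ there too.

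We have also not addressed lossy compression. The singular values counted here can be extremely small, and a polynomial bond dimension may still suffice at fixed accuracy. Our theorems show that, for these models, any such result must discard nonzero singular values and control how the Lanczos iteration amplifies the error.

## Appendix A: Proofs for the Free Chain

Set $h_x=0$. Write $e_{2x}=X_x$ and $e_{2x+1}=Z_xZ_{x+1}$, so that $H=\sum_i\kappa_ie_i$. Two of the $e_i$ anticommute exactly when their indices are adjacent. The evolution of $Z_0$ can be described as the melting of a domain wall (see Cao [14, App. A]). We need a version that keeps track of signs.

The *content* of a box in a Young diagram is its column minus its row. Build a diagram $\lambda$ one box at a time, with contents $i_1,\dots,i_n$, and put

$$P_\lambda=e_{i_n}\cdots e_{i_1}Z_0 .$$

Any two building orders are related by exchanges of simultaneously addable boxes. The contents of such boxes differ by at least two, so $P_\lambda$ is well defined.

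**Lemma 12.** *We have $LP_\lambda=2\sum_\mu\kappa_iP_\mu$, where $\mu$ runs over the diagrams obtained by adding or removing one box and $i$ is the content of that box. The $P_\lambda$ and their translates are, up to phases, pairwise distinct Pauli strings.*

*Proof.* Place particles at the half-integers $\lambda_j-j+\frac12$, for $j\ge1$. Adding or removing a box of content $i$ moves a particle between $i-\frac12$ and $i+\frac12$.

We claim that $e_i$ anticommutes with $P_\lambda$ exactly when one of these two positions is occupied and the other is empty. This holds for the empty diagram. A hop across $i$ toggles the occupation condition at $i\pm1$ only, and multiplication by $e_i$ toggles anticommutation at $i\pm1$ only. The claim follows by induction, and it gives the formula.

The anticommutation pattern determines the particle configuration, since all positions far to the left are occupied. The configuration determines both the translate and $\lambda$. ∎

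*Proof of Lemma 9.* Center the block at $0$, so that it contains the $e_i$ with $|i|<r$. By Lemma 12, $L$ describes $r$ free fermions on $2r$ positions, which initially fill the left half. The one-particle matrix is tridiagonal, with zero diagonal and off-diagonal entries $2\kappa_i\ne0$.

Its eigenvalues $\varepsilon_a$ are distinct. Its eigenvectors have the form $\psi_a(j)=\psi_a(1)\,\pi_{j-1}(\varepsilon_a)$, where $\psi_a(1)\ne0$ and $\pi_j$ is a polynomial of degree exactly $j$. The overlap of the initial state with any $r$-particle Slater eigenstate is therefore a nonzero multiple of a Vandermonde determinant. Hence the Krylov dimension equals the number of distinct sums of $r$ different eigenvalues.

Choose the transverse fields to be $1,2,\dots,2^{r-1}$. At zero bond coupling the eigenvalues are $\pm2,\dots,\pm2^r$. Taking one from each pair gives $2^r$ distinct sums. They remain distinct for small nonzero bonds. ∎

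## Appendix B: Proofs for the Total Magnetization

Let $O=\sum_xZ_x$, and begin with $h=0$. By Lemma 12, the coefficient of $P_\lambda$ in $L^nO$ vanishes if $|\lambda|>n$. If $|\lambda|=n$, it equals

$$2^nf^\lambda\prod_{\text{boxes}}\kappa_{\text{content}}, \tag{B1}$$

where $f^\lambda$ counts standard tableaux.

Write $\lambda=(\alpha|\beta)$ in Frobenius coordinates. We use only diagrams with $k$ arms and $k$ legs, all of positive length. Build such a diagram from its $k\times k$ square, then the boxes to the right, then the boxes below. The boxes to the right contribute one factor $e_1=Z_0Z_1$ and otherwise act on sites $x\ge1$. The boxes below act on sites $x\le0$. Therefore

$$P_{(\alpha|\beta)}=P^{\rm left}_\beta\otimes P^{\rm right}_\alpha$$

across the bond $(0,1)$, and (F2) applies to the matrix of coefficients indexed by $\alpha$ and $\beta$. The product of couplings in (B1) only rescales its rows and columns.

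We use the following facts about Schur functions $s_\lambda$ and power sums $\mathsf p_j$ [15, Ch. I]:

- For $|\lambda|=n$, $f^\lambda=\langle s_\lambda,\mathsf p_1^n\rangle$ in the Hall inner product.
- Giambelli's formula states that $s_{(\alpha|\beta)}=\det[s_{(\alpha_i|\beta_j)}]$.
- A hook function $s_{(a|b)}$ equals $(-1)^b\mathsf p_{a+b+1}/(a+b+1)$ plus a combination of products of at least two power sums.

*Proof of Theorem 11(a).* Giambelli's formula and $f^{(a|b)}=\binom{a+b}{a}$ give

$$f^{(\alpha|\beta)}=\frac{n!}{\prod_i\alpha_i!\,\beta_i!}\,\det\Big[\frac1{\alpha_i+\beta_j+1}\Big].$$

Let $\alpha$ and $\beta$ range over the $k$-element subsets of $\{1,\dots,2k\}$ having the most frequent sum $S$. There are at least $\binom{2k}k/(k^2+1)$ such subsets. All the resulting diagrams have size $n=2S+k=O(k^2)$.

The determinants form a principal submatrix of the $k$-th exterior power of a Hilbert matrix. This matrix is positive definite, so $\chi[L^nO]\ge e^{\Omega(k)}$ at $h=0$. The corresponding minor is a nonzero polynomial in $h$ and has finitely many roots. Exclude these roots for every $k$, and use (F1) and monotonicity. ∎

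*Proof of Theorem 11(b).* In the on-site basis $\{1,X,Z,XZ\}$, the coefficients of $L^nO$ are integer polynomials in $J,g,h$. Modulo $p$ they agree with their values at $h=0$, and $2,J,g$ are units. It suffices to find a large minor that is nonzero modulo $p$.

Let $r_i=p^{2i}$ and $n=r_1+\dots+r_k$. Then $\mathsf p_1^n\equiv\mathsf p_{r_1}\cdots\mathsf p_{r_k}$ modulo $p$. For $|\lambda|=n$, it follows that

$$f^\lambda\equiv\langle s_\lambda,\mathsf p_{r_1}\cdots\mathsf p_{r_k}\rangle\pmod p .$$

The right side is $\prod_ir_i$ times the coefficient of $\mathsf p_{r_1}\cdots\mathsf p_{r_k}$ in $s_\lambda$. Each term of Giambelli's determinant is a product of $k$ hook functions, so each factor must supply a single power sum. The right side is thus a signed count of the permutations $\pi$ with

$$\{\alpha_i+\beta_{\pi(i)}+1\}_{i\le k}=\{r_1,\dots,r_k\}.$$

List arms and legs in increasing order, and restrict to integers $\alpha_i,\beta_i\in[r_i/3,\ 2r_i/3-1]$. If $i\ne j$ and $m=\max(i,j)$, then

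$$r_{m-1}<\alpha_i+\beta_j+1<r_m .$$

Only the identity permutation can therefore contribute, and it does so exactly when $\alpha_i+\beta_i+1=r_i$ for every $i$.

Relabel the columns by $\alpha_i'=r_i-1-\beta_i$, which ranges over the same set as $\alpha_i$. Then

$$|\lambda|=n+\sum_i\alpha_i-\sum_i\alpha_i' .$$

The entry vanishes when $\sum\alpha_i>\sum\alpha_i'$. When the two sums agree, it is a unit times $\delta_{\alpha\alpha'}$ modulo $p$. The matrix is thus block triangular and invertible modulo $p$. Its size is at least $\prod_i(r_i/9)=e^{\Omega(k^2)}$, while $\log n=O(k)$. Facts (F1) and (F2) and monotonicity complete the proof. ∎

## Appendix C: Proof of the Time Lower Bound

We prove Theorem 6. By the sparsification lemma [16], ETH excludes time $2^{o(N)}$ for formulas with at most $N$ variables and $N$ clauses, each clause having at most three literals. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by separate copies linked by a cycle of implications, which increases the size by a constant factor.

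### 1. A machine for satisfiability

We construct a machine on a cube of $O(N)$ cells, with an alphabet depending only on $D$. All its runs will have length $O(N^{1+1/D}/\log N)$. The total weight of its accepting runs will be positive if the formula is satisfiable and zero otherwise.

*Layout.* Divide the cube into $m=\Theta(N^{1/4})$ cubical *stations* of $\Theta(N^{3/4})$ cells each. Distribute the variables and clauses evenly among them. Put $r=\lfloor\delta\log_2N\rfloor$ and $R=2^r$, where the constant $\delta>0$ is chosen below.

Each station has an inbox, a workspace, timers and a directory. The directory is written on the initial tape and occupies $O(m\log N)$ cells. It records the parameters, the positions of the stations, and the number of bits this station exchanges with each of the others.

Each station also needs a table of $O(N^{3/4})$ entries of $O(\log N)$ bits. The table says which variables to send, and it gives the inbox position and sign of each literal in the station's clauses. It is too long for the tape. We store it instead as base-$R$ digits $w_x\in\{0,\dots,R-1\}$, one per cell. The digit $w_x$ is the weight of a special one-cell rule at $x$ that changes only the state of the head.

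*Integer weights.* The machine can multiply the weight of a run by any integer $z$ it has computed. It guesses a binary string of the length of $|z|$, continues only if its value is less than $|z|$, and erases it. It then applies a rule of weight $-1$ if $z<0$.

*Reading a digit.* The machine guesses $a,j\in\{0,\dots,R-1\}$ and applies the special rule at $x$ exactly $j$ times. It multiplies the weight by the coefficient of $w^j$ in the integer polynomial

$$(R-1)!\prod_{\substack{0\le a'<R\\a'\ne a}}\frac{w-a'}{a-a'},$$

and erases $j$. Summed over $j$, the guess $a$ has weight $(R-1)!\,\delta_{a,w_x}$.

*Sending $r$ bits.* For each ordered pair of stations in turn, the machine marks a shortest lattice path between them. It uses a timer at each end, placed off the path. The head can follow the marks in $O(1)$ steps per cell.

To send $a<R$, the machine loads $a$ into the sender's timer. It walks to the receiver, guesses $c<R$, loads it into the timer there and keeps a copy. It walks back and runs a race. Finally it walks to the receiver, guesses $a'<R$, multiplies the weight by the integer $(\mathrm{adj}\,\mathsf B)_{ca'}$, appends $a'$ to the inbox and erases $c$. The receiver can compute $\mathsf B$ because its directory determines $\Delta$. By Lemma 4, the net weight is

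$$\sum_c\mathsf B_{ac}(\mathrm{adj}\,\mathsf B)_{ca'}=\delta_{aa'}\det\mathsf B,\qquad\det\mathsf B>0 .$$

This takes a constant number of trips along the path.

*The program.* The machine guesses an assignment. It sends each station the values it needs in packets of $r$ bits, copying directly when sender and receiver coincide. It accepts if all clauses are satisfied. A run that meets an invalid address stops without accepting. Summed over all run lengths, incorrect reads and transmissions cancel, and correct ones contribute positive factors. The total accepting weight is therefore positive if the formula is satisfiable, and zero otherwise.

*Running time.* Apart from travel between stations, there are $O(N)$ local operations. These are reading a digit, accessing a cell of a station by its address, operating a timer, and computing one of the integers above. The arithmetic takes time and space $R^{O(1)}$ for large $N$. A cell is accessed by dragging a counter across the station. Each operation thus takes at most $N^{3/(4D)}R^{O(1)}$ steps, with an exponent independent of $\delta$. For small enough $\delta$, the workspace fits in a station and these operations cost $o(N^{1+1/D}/\log N)$ in total.

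Moving between pairs of stations, and marking and erasing paths, costs $m^2N^{1/D}\,\mathrm{polylog}\,N$, which is also negligible. There are at most $3N/r+m^2$ packets, and each needs $O(N^{1/D})$ steps of travel. The numbers of operations and packets are fixed by the initial tape, so these estimates also cover runs with incorrect guesses. Every run has length $O(N^{1+1/D}/\log N)$.

### 2. From runs to a single-site trace

A trace sums over all configurations, including those with unwanted heads. We remove them as follows.

Number the cells along a path that visits each cell once, and let the machine start and accept at the last cell. Add three on-site states $\circ$, $\rightarrow$ and $\leftarrow$, on which the existing rules do not act. A cell in state $\circ$ is *asleep*, and any other cell is *awake*. On consecutive cells $x,x+1$, add the rules

$$(\rightarrow,\circ)\mapsto(\text{initial symbol of }x,\ \rightarrow),\qquad(\text{any head-free tape symbol},\ \leftarrow)\mapsto(\leftarrow,\circ).$$

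At the last cell, $\rightarrow$ turns into the starting head, and the accepting head turns into $\leftarrow$. Let $G$ be the full generator. On cell $1$, define

$$u=|{\rightarrow}\rangle\langle\circ|,\qquad v=|\circ\rangle\langle{\leftarrow}| .$$

A nonzero term of $\mathrm{Tr}[vG^iuG^j]$ is a cyclic sequence of configurations. In such a sequence, each on-site state is entered as often as it is left. Cell $1$ enters $\rightarrow$ exactly once, through $u$, and leaves $\leftarrow$ exactly once, through $v$. By induction along the path, every cell wakes once and falls asleep once.

After cell $x$ wakes, the first rule to touch it wakes cell $x+1$. The last rule to touch it before it falls asleep puts cell $x+1$ to sleep. The waking periods are therefore nested. Every rule needs an awake cell, so all rules act after $u$ and before $v$. Hence $j=0$, and all cells are asleep just before $u$ acts.

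Expanding the commutator, we conclude that

$$\mathrm{Tr}[v\,\mathrm{ad}_G^iu]=\langle\circ\cdots\circ|vG^iu|\circ\cdots\circ\rangle . \tag{C1}$$

This is the total weight of accepting runs of length $i$, including the two sweeps. Give the machine one optional idle step just before acceptance, so that exactly one version of each run has even length. The sum of (C1) over even $i\le n$ then decides satisfiability, for some $n=O(N^{1+1/D}/\log N)$ that exceeds the number of cells.

### 3. From the trace to Lanczos coefficients

Take the Hermitian Hamiltonians $H=zG+\bar zG^\dagger$, with $z=1+a\sqrt{-1}$ and $a=0,\dots,n$. For a Hermitian seed $S$ on cell $1$, the first $n$ Lanczos coefficients determine $\mathrm{Tr}[S\,\mathrm{ad}_H^iS]$ for all $i\le n$.

This trace is homogeneous of degree $i$ in $(z,\bar z)$, and the ratios $\bar z/z$ are distinct. Interpolation therefore yields the coefficient of $z^i$, which is $\mathrm{Tr}[S\,\mathrm{ad}_G^iS]$. For even $i$, the bilinear form $\mathrm{Tr}[S\,\mathrm{ad}_G^iS']$ is symmetric. Polarization recovers (C1) from a constant number of Hermitian seeds.

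Thus $O(n)$ computations of Lanczos coefficients decide the formula, and the Hamiltonians involved have the form stated in the theorem. Since $(n\log n)^{D/(D+1)}=O(N)$, an algorithm running in time $\exp o((n\log n)^{D/(D+1)})$ would decide satisfiability in time $2^{o(N)}$. This contradicts ETH. ∎

## References

[1] D. E. Parker, X. Cao and M. P. Zaletel, *Local matrix product operators: canonical form, compression, & control theory*, arXiv:1909.06341.

[2] V. S. Viswanath and G. Müller, *The Recursion Method* (Springer, 1994).

[3] D. E. Parker, X. Cao, A. Avdoshkin, T. Scaffidi and E. Altman, *A universal operator growth hypothesis*, Phys. Rev. X **9**, 041017 (2019).

[4] I. Arad, A. Kitaev, Z. Landau and U. Vazirani, *An area law and sub-exponential algorithm for 1D systems*, arXiv:1301.1162.

[5] T. Kuwahara, Á. M. Alhambra and A. Anshu, *Improved thermal area law and quasi-linear time algorithm for quantum Gibbs states*, arXiv:2007.11174.

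[6] H. Mackay, D. Kim, T. Van Vu and T. Kuwahara, *Optimal low-rank compression of quantum dynamics*, arXiv:2609.27497.

[7] B. S. Baker, *Approximation algorithms for NP-complete problems on planar graphs*, J. ACM **41**, 153 (1994).

[8] S. Zbarsky, *Asymptotically faster algorithm for counting self-avoiding walks and self-avoiding polygons*, arXiv:1903.04054.

[9] *Computing high-temperature series for Ising models in subexponential bit time and sublinear working space*, arXiv:2612.46429.

[10] F. C. Hennie, *One-tape, off-line Turing machine computations*, Inf. Control **8**, 553 (1965).

[11] V. Anantharam and S. Verdú, *Bits through queues*, IEEE Trans. Inf. Theory **42**, 4 (1996).

[12] R. P. Feynman, *Quantum mechanical computers*, Found. Phys. **16**, 507 (1986).

[13] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, *Phase transitions and reflection positivity. I*, Commun. Math. Phys. **62**, 1 (1978).

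[14] X. Cao, *A statistical mechanism for operator growth*, arXiv:2012.06544.

[15] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995).

[16] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. Syst. Sci. **63**, 512 (2001).
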